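# Controller Memory and the Number of α-Functions Needed for Safety of a Partially Observable Thermostat

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point-based value iteration certifies the safety of a partially observable stochastic hybrid system with a finite set of α-functions. We ask how large this set must be, or equivalently how much memory a nearly optimal controller needs. We answer for the benchmark thermostat: a scalar affine plant with Gaussian noise, real-valued measurements, an observed heater mode, and a safe interval. We assume that the command to start the heater helps but can fail, and that the one-step switching temperature lies inside the interval. For each fixed horizon $T\ge5$, the least number of controller states that achieves error $\varepsilon$ is of exact order $\varepsilon^{-(T-3)/2}$. This is the cost of simply recording the first $T-3$ measurements. In the worst case over horizons, the logarithm of this number is of exact order $\log^{3/2}(1/\varepsilon)/\sqrt{\log\log(1/\varepsilon)}$. The lower bounds hold for all time-varying and randomized controllers. They follow from showing that the optimal rule for the last decision determines the earlier measurements.

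## I. Introduction

The safety problem for a stochastic hybrid system is to maximize the probability that the state remains in a given set over a finite horizon [1]. With noisy measurements, dynamic programming uses a sufficient statistic that accounts for the event that the system has been safe so far [2], [3]. Lesser and Oishi [4] adapted point-based value iteration (PBVI) [5], [6] to this statistic and applied it to a thermostat. They later gave error bounds for two approximation schemes [7].

For an additive reward, the thermostat needs to remember only its mode and one real number, the Kalman estimate of the temperature. Controllers based on this estimate have also been proposed for safety [8]. The safety statistic is not Gaussian [3], but that alone does not show that more memory is needed, since many different statistics could call for the same decisions. We therefore ask how much a safe thermostat has to remember.

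Covering numbers of the reachable beliefs [9] and filter stability [10] give upper bounds in problems of this kind. They do not give lower bounds, because one α-function may serve a large set of beliefs. For the same reason, nonexistence theorems for finite-dimensional filters [11] do not settle the question. Lower bounds on memory [12] and planning time [13] are known for specially constructed finite partially observable Markov decision processes (POMDPs), and converse bounds for finite-memory POMDP control are developed in [14]. We know of no earlier lower bound on controller memory, as a function of accuracy, for the safety of a fixed linear Gaussian plant.

We prove three results for every scalar thermostat that satisfies Assumptions 1 and 2 below. Let $N_T(\varepsilon)$ be the least number of states of a controller whose safety probability over horizon $T$ is within $\varepsilon$ of the optimum for real-valued measurements.

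First, an exactly optimal controller cannot forget. If the heater has stayed off, its memory at time $T-3$ determines all of the first $T-3$ measurements almost surely (Theorem 1). Second, for fixed $T\ge5$,
$$N_T(\varepsilon)=\Theta\big(\varepsilon^{-(T-3)/2}\big)$$
(Theorem 2). Thus no choice of belief points or observation grid improves the order obtained by tabulating measurement histories. Third, with $L=\log(1/\varepsilon)$,
$$\big(3^{-3/2}-o(1)\big)\frac{L^{3/2}}{\sqrt{\log L}}\le\log\sup_TN_T(\varepsilon)\le\big(4+o(1)\big)\frac{L^{3/2}}{\sqrt{\log L}}$$
(Theorem 3). The two leading constants do not depend on the plant.

The lower bounds are the main contribution. They treat memory as a message from the past to the future, in the spirit of Abelson's rank argument [15], and end with the volume bound of quantization theory [16]. Two steps are particular to safety. The switching curve of the last decision determines the sufficient statistic, through an expansion at the edge of the safe set. Also, changing the measurements amounts to moving the edges of the safe set at earlier times, and each such move creates at most two sign changes.

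Section II defines the problem. Section III proves the bounds, Section IV applies them to the example of [4], and Section V lists what remains open.

## II. Background

### A. Safety for the Thermostat

**Definition 1** (Thermostat). The temperature $x_t\in\mathbb R$ and the measurements $y_t$, $t\ge1$, satisfy
$$x_{t+1}=ax_t+cq_{t+1}+d+v_t,\qquad y_t=x_t+w_t,$$
with $a,c>0$. The noises are independent centered Gaussians with variances $v^2,w^2>0$ and densities $\phi_v,\phi_w$. The initial temperature is independent of them and has a Gaussian density $\rho$. The mode $q_t\in\{0,1\}$ is observed and starts at $q_0=0$. It evolves by a kernel $T_q(q_{t+1}\mid q_t,u_t)$, with control $u_t\in\{0,1\}$. The safe set is a compact interval, normalized to $K=[-1,1]$.

*Assumption 1:* The point $x_*=-(d+c/2)/a$ lies in $(-1,1)$.

*Assumption 2:* $0<T_q(0\mid0,1)<T_q(0\mid0,0)$.

Both assumptions are in force throughout. The second says that the start command helps but can fail. To interpret the first, let
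$$\Delta(x)=\mathbb P[ax+c+d+v_0\in K]-\mathbb P[ax+d+v_0\in K].$$
This one-step benefit of heating is positive for $x<x_*$ and negative for $x>x_*$.

Let $p_T^*$ be the maximal probability that $x_0,\dots,x_T\in K$. For nonnegative $\sigma\in L^1(K)$ put
$$P_q\sigma(x')=\int_K\phi_v(x'-ax-cq-d)\,\sigma(x)\,dx,\qquad x'\in K.$$
There is a constant $\bar p<1$ with $\|P_q\sigma\|_1\le\bar p\|\sigma\|_1$. The dynamic program of [3], with the statistic restricted to $K$, is $V_T(\sigma,q)=\|\sigma\|_1$ and
$$V_t(\sigma,q)=\max_u\sum_{q'}T_q(q'\mid q,u)\int V_{t+1}\big(\phi_w(y-\cdot)P_{q'}\sigma,\,q'\big)\,dy. \tag{1}$$
It gives $p_T^*=V_0(\mathbf 1_K\rho,0)$. Each $V_t(\cdot,q)$ is a supremum of functionals $\langle\alpha,\cdot\rangle$ with $0\le\alpha\le1$ [4].

### B. Controllers and α-Functions

**Definition 2** (Controller). A controller has a fixed initial memory $m_0$ and measurable rules
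$$m_t=\mathsf M_t(m_{t-1},y_t,q_t),\qquad u_t=\mathsf U_t(m_t).$$
It has $N$ states if each $m_t$ takes at most $N$ values. The rules may depend on $t$, on $T$, and on a random seed independent of the plant.

Some value of the seed does at least as well as the average. It is therefore enough to prove lower bounds for deterministic controllers.

An exact PBVI backup builds an element of the set $\Gamma_t$ of α-functions from an action and one element of $\Gamma_{t+1}$ for each observation. Using $\Gamma_t$ as the memory at time $t$ gives a controller with $\max_t|\Gamma_t|$ states. Its safety probability is the value that PBVI reports. This holds for any belief points and any discretization of the measurements. Conversely, each state of a deterministic controller defines an α-function. So the two counts agree.

**Problem 1.** Determine $N_T(\varepsilon)$, the least number of states of a controller with safety probability at least $p_T^*-\varepsilon$.

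### C. Notation and Classical Facts

The letter $C$ denotes large constants that depend only on the plant and may change from line to line. Further dependence is shown by a subscript. Write $\|F\|_{(R)}=\max_{|z|\le R}|F(z)|$.

**(F1)** If a compactly supported, piecewise continuous function has at most $n$ sign changes, so does its Laplace transform on $\mathbb R$ [17].

**(F2)** For $R>0$ and a nondegenerate interval $I\subset[-R,R]$, there are $\vartheta\in(0,1)$ and $C_{R,I}$ such that every $F$ analytic in $|z|<2R$ and continuous up to the boundary satisfies
$$\|F\|_{(R)}\le C_{R,I}\Big(\int_I|F|\Big)^{\vartheta}\|F\|_{(2R)}^{1-\vartheta}.$$
This is the two-constants theorem [18] for a primitive of $F$, followed by Cauchy's estimate.

**(F3)** Singular values of compact operators satisfy $\prod_{i\le j}s_i(AB)\le\prod_{i\le j}s_i(A)s_i(B)$ [19].

**(F4)** Let $\Theta$ map a cube of side $\ell$ in $\mathbb R^j$ continuously into a normed space, with $\|\Theta(\zeta)-\Theta(\zeta')\|\ge b|\zeta-\zeta'|_\infty$. For uniform $\zeta$, the mean squared distance from $\Theta(\zeta)$ to any set of $N$ points is at least $b^2\ell^2N^{-2/j}/32$. Indeed, each ball of radius $b\ell N^{-1/j}/4$ has probability at most $2^{-j}/N$.

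## III. Bounds on Controller Memory

### A. Reduction to the Last Decision

Let $k=T-3\ge1$. We consider the histories with $q_1=\dots=q_{k+2}=0$. By Assumption 2, no controller can rule these out. Set
$$\kappa=\frac a{v^2},\qquad\beta=\frac{1+a^2}{v^2}+\frac1{w^2},\qquad h_t=\frac{y_t}{w^2}+\frac{(1-a)d}{v^2},$$
and define the entire functions
$$F_0(x)=\int_Ke^{\kappa xx'-(a^2x'^2+2adx')/(2v^2)}\rho(x')\,dx',$$
$$F_t(x)=\int_Ke^{\kappa xx'-\beta x'^2/2+h_tx'}F_{t-1}(x')\,dx'. \tag{2}$$
Take the joint density of temperatures and measurements up to time $k+2$ with the heater off. Multiply it by $\Delta(x_{k+2})$ and integrate the temperatures over $K^{k+3}$. Expanding the Gaussians gives
$$\Big(\frac{e^{-d^2/(2v^2)}}{2\pi vw}\Big)^{k+2}e^{-\sum_ty_t^2/(2w^2)}\,S,\qquad S=\int_Kg(x)e^{h_{k+2}x}F_{k+1}(x)\,dx, \tag{3}$$
where $g(x)=\Delta(x)\exp\big(-\beta x^2/2+(a^2x^2+2adx)/(2v^2)\big)$. The best last control is $u_{k+2}=1$ if $S>0$, and $u_{k+2}=0$ if $S<0$.

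Let $\hat g(z)=\int_Kg(x)e^{zx}dx$. Since $(x-x_*)g(x)<0$ for $x\ne x_*$, the function $e^{-zx_*}\hat g(z)$ has negative derivative. By Assumption 1 it takes both signs. So $\hat g$ has exactly one real zero $z_*$, and this zero is simple. Define
$$\gamma(s)=\frac{\hat g(z_*-\kappa s)}{\kappa|\hat g'(z_*)|}.$$
Then $\gamma$ is entire, has the sign of $s$ on $\mathbb R$, and satisfies $\gamma(s)=s+O(s^2)$.

We split the measurements into three parts:
$$\xi=(h_1,\dots,h_k),\qquad\eta=h_{k+1},\qquad\theta=1+(h_{k+2}-z_*)/\kappa.$$
Insert (2) into (3) and substitute $s=1-x_{k+1}$. This shows that $S$ is a positive multiple of
$$\int_0^2e^{-\eta s}\gamma(s-\theta)f_\xi(s)\,ds,\qquad f_\xi(s)=e^{\beta s-\beta s^2/2}\,\frac{F_k(1-s)}{F_k(1)}. \tag{4}$$
The function $f_\xi$ represents the normalized sufficient statistic. Because $F_k$ is the transform of a positive function on $K$,
$$f_\xi(0)=1,\qquad\|f_\xi\|_{(8)}\le C, \tag{5}$$
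uniformly in $k$ and $\xi$.

By (3), $e^{-h_{k+2}x_*}S$ has negative derivative in $\theta$. By (4), it is positive at $\theta=0$ and negative at $\theta=2$. It therefore has a unique real zero $\theta_\xi(\eta)\in(0,2)$, which is real analytic in $(\xi,\eta)$. We call the function $\theta_\xi$ the *switching curve*.

**Lemma 1.** Consider a deterministic controller with safety probability $p$ and any memory space. Let $m(\xi)$ be its memory at time $k$ when the heater has stayed off. There are functions $\bar\theta_m:\mathbb R\to[0,2]$ such that, for all $B,X\ge1$,
$$p_T^*-p\ge e^{-C_B(k+X^2)}\int_{[-B,B]^k}\big\|\theta_\xi-\bar\theta_{m(\xi)}\big\|_{L^2[0,2X]}^2\,d\xi.$$

*Proof.* Replace the last control by the best one on the histories under consideration. The resulting gain is at most $p_T^*-p$. It equals the integral, over the measurements for which the last control was wrong, of the absolute value of (3) multiplied by
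$$\big(T_q(0\mid0,0)-T_q(0\mid0,1)\big)\prod_{t=0}^{k+1}T_q(0\mid0,u_t)\ge e^{-Ck}.$$
Restrict the integral to $\xi\in[-B,B]^k$, $\eta\in[0,2X]$ and $\theta\in[0,2]$. There $F_{k+1}\ge e^{-C_B(k+X)}$ on $K$. Differentiating $e^{-h_{k+2}x_*}S$ then gives
$$|S|\ge e^{-C_B(k+X)}|\theta-\theta_\xi(\eta)|.$$
The prefactor in (3) and the Jacobian of the change of variables are at least $e^{-C_B(k+X^2)}$.

The last control is a function of $(m(\xi),\eta,\theta)$. Let $\bar\theta_m(\eta)$ be the measure of the set of $\theta\in[0,2]$ on which it equals $1$. The correct set is $[0,\theta_\xi(\eta))$. Hence the control is wrong on a set of measure at least $\ell=|\theta_\xi(\eta)-\bar\theta_{m(\xi)}(\eta)|$. The integral of $|\theta-\theta_\xi(\eta)|$ over such a set is at least $\ell^2/4$. ∎

A controller with $N$ states must therefore approximate the family of switching curves by $N$ curves. The next two subsections show that this family is large.

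### B. Recovering the Sufficient Statistic from the Switching Curve

For large $\eta$, the integral (4) concentrates near $s=0$, and $\theta_\xi(\eta)\approx1/\eta$. A perturbation $s^j$ of $f_\xi$ then contributes about $((j+1)!-j!)\eta^{-j-2}$, which is nonzero for $j\ge1$. Very large measurements are too unlikely to be useful, so we need a quantitative form of this Watson expansion.

**Lemma 2.** There is a constant $C_1$ with the following property. Let $D\ge1$ be an integer and put $X=C_1D$. Let $r$ be entire, with $r(0)=0$ and $\|r\|_{(8)}\le e^D\|r\|_{(2)}$. For any $k$ and $\xi$, the function
$$\Lambda(\eta)=\int_0^2e^{-\eta s}\gamma\big(s-\theta_\xi(\eta)\big)r(s)\,ds$$
satisfies $\int_X^{2X}|\Lambda|\ge e^{-CD}\|r\|_{(8)}$.

*Proof.* We may assume $\|r\|_{(8)}=1$. Write $f=f_\xi$. We choose a small $\tau\le1/4$, and then a large $C_1$. Until the last sentence of the proof, constants do not depend on these choices.

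Let $J=\lfloor\tau X\rfloor$. For $p(s)=\sum p_js^j$ put
$$\mathcal Lp(z)=\sum_{j\le J}j!\,p_jz^j.$$
If $\|p\|_{(4)}\le C$ and $\eta\in[X,2X]$, then
$$\eta\int_0^2e^{-\eta s}p(s)\,ds=\mathcal Lp(1/\eta)+O(2^{-J}). \tag{6}$$
To see this, note that the terms with $j>J$ sum to $O(2^{-J})$ on $[0,2]$. For $j\le J$, we have $\eta\int_2^\infty e^{-\eta s}s^jds\le2^{j+1}e^{-2X}$.

For power series in $z$ we use the submultiplicative norm $|\sum c_jz^j|_\varrho=\sum|c_j|\varrho^j$. From the definition of $\mathcal L$,
$$|\mathcal L(sp)|_\varrho\le J\varrho\,|\mathcal Lp|_\varrho. \tag{7}$$
Expand $\gamma(s-\theta)=\sum_{l\ge0}\gamma_l(s)\theta^l$. Then $\|\gamma_l\|_{(4)}\le C$ for all $l$, with $\gamma_0=s+O(s^2)$ and $\gamma_1=-1+O(s)$.

*Step 1: A series for the switching curve.* Take $\varrho=4/X$. The sequence $j!\varrho^j$ is nonincreasing for $j\le J$, so (5) gives
$$|\mathcal L(\gamma_0f)-z|_\varrho\le CX^{-2},\qquad|\mathcal L(\gamma_1f)+1|_\varrho\le CX^{-1},\qquad|\mathcal L(\gamma_lf)|_\varrho\le C.$$
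For large $X$, the map $\hat\theta\mapsto\hat\theta+\sum_l\hat\theta^l\mathcal L(\gamma_lf)$ is therefore a contraction of a ball $|\hat\theta-z|_\varrho\le CX^{-2}$ of real power series. Let $\hat\theta$ be its fixed point.

For $\eta\in[X,2X]$, consider $\theta\mapsto\eta\int_0^2e^{-\eta s}\gamma(s-\theta)f(s)\,ds$. By (6), this function is $O(2^{-J})$ at $\hat\theta(1/\eta)$. Its derivative is $-1+O(1/X)$ for $|\theta|\le10/X$. Since its real zero is unique,
$$\theta_\xi(\eta)=\hat\theta(1/\eta)+O(2^{-J}).$$
A second use of (6) gives
$$\eta\Lambda(\eta)=\hat\Lambda(1/\eta)+O(2^{-J}),\qquad\hat\Lambda=\sum_l\hat\theta^l\mathcal L(\gamma_lr),\qquad|\hat\Lambda|_{4/X}\le C. \tag{8}$$

*Step 2: The first term of $\hat\Lambda$ dominates.* Now take $\varrho=1/X$ and put $Q=|\mathcal L(sr)|_\varrho$. Since $r_0=0$, and $j!\le(j+1)!/2$ for $j\ge1$,
$$\varrho|\mathcal Lr|_\varrho\le Q/2+2^{-J}.$$
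The last term accounts for $j=J$. By (7),
$$|\mathcal L(\gamma_0r)|_\varrho\ge(1-C\tau)Q,\qquad|\mathcal L(\gamma_1r)|_\varrho\le(1+C\tau)|\mathcal Lr|_\varrho,\qquad|\mathcal L(\gamma_lr)|_\varrho\le C|\mathcal Lr|_\varrho.$$
Also $|\hat\theta|_\varrho\le\varrho(1+C/X)$. For small $\tau$ and large $X$ we obtain
$$|\hat\Lambda|_{1/X}\ge Q/4-C2^{-J}. \tag{9}$$

*Step 3: Return to real measurements.* We have $|r_j|\le8^{-j}$ and $\sum_j|r_j|2^j\ge e^{-D}$. Hence $|r_j|\ge e^{-3D}$ for some $1\le j\le D$. For large $C_1$ we have $2D\le J$, and so
$$Q\ge e^{-3D}(2D)!\,X^{-2D}\ge C_1^{-3D}.$$
In contrast, $2^{-J}\le2\cdot2^{-\tau C_1D}$. For large $C_1$, (9) and Cauchy's estimate thus give $\|\hat\Lambda\|_{(2/X)}\ge C_1^{-4D}$. Apply (F2) to $\hat\Lambda(z/X)$, with $R=2$ and $I=[1/2,1]$:
$$X\int_{1/(2X)}^{1/X}|\hat\Lambda|\ge C^{-1}C_1^{-4D/\vartheta}.$$
Once $C_1$ is large, the right side exceeds twice the error term in (8) for every $D\ge1$. Fixing $C_1$ and substituting $z=1/\eta$ proves the lemma. ∎

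For $r=f_{\xi'}-f_\xi$ and $\eta\ge0$, the equations that define the two switching curves give
$$|\Lambda(\eta)|=\Big|\int_0^2e^{-\eta s}\big[\gamma(s-\theta_\xi(\eta))-\gamma(s-\theta_{\xi'}(\eta))\big]f_{\xi'}(s)\,ds\Big|\le C|\theta_\xi(\eta)-\theta_{\xi'}(\eta)|. \tag{10}$$

### C. Recovering the Measurements from the Sufficient Statistic

**Lemma 3.** The map $\xi\mapsto\theta_\xi$ from $\mathbb R^k$ to $L^2[0,2]$ is injective, and its derivative is injective at every point.

*Proof.* Suppose $\theta_\xi=\theta_{\xi'}$ on $[0,2]$, and hence on $\mathbb R$. Every nonzero entire function satisfies the growth condition of Lemma 2 for some $D$. That lemma and (10) therefore give $f_\xi=f_{\xi'}$. Writing $\tilde F_t$ for the functions (2) built from $\xi'$, we get $\tilde F_k=\lambda F_k$ for some $\lambda>0$.

Uniqueness of Laplace transforms gives
$$e^{(h_k'-h_k)x}\tilde F_{k-1}(x)=\lambda F_{k-1}(x)$$
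on $K$, and then on $\mathbb R$ by analyticity. All integration variables in (2) lie in $[-1,1]$, so
$$\big|\log(\tilde F_{k-1}/F_{k-1})\big|\le\sum_{t<k}|h_t'-h_t|\quad\text{on }\mathbb R.$$
This forces $h_k'=h_k$ and $\tilde F_{k-1}=\lambda F_{k-1}$. Induction gives $\xi'=\xi$.

Now let a dot denote differentiation in a direction $\dot\xi$, and suppose $\dot\theta_\xi=0$. Differentiating the equation for the zero of (4) shows that $\Lambda=0$ for $r=\dot f_\xi$. By Lemma 2, $\dot f_\xi=0$, so $\dot F_k=\lambda F_k$ for some real $\lambda$. As before,
$$\dot h_kx+\dot F_{k-1}(x)/F_{k-1}(x)=\lambda\quad\text{on }\mathbb R.$$
The quotient is bounded by $\sum_{t<k}|\dot h_t|$. Thus $\dot h_k=0$, and induction gives $\dot\xi=0$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold and let $T\ge4$. Consider an optimal deterministic controller with any memory space. When $q_1=\dots=q_{T-3}=0$, its memory $m_{T-3}$ is an injective function of $(y_1,\dots,y_{T-3})$ outside a null set. In particular, it is not a $C^1$ function with values in $\mathbb R^j$ for any $j<T-3$.

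*Proof.* Lemma 1 gives $\theta_\xi=\bar\theta_{m(\xi)}$ in $L^2[0,2]$ for almost every $\xi$. Injectivity follows from Lemma 3. A $C^1$ map into a lower dimension has constant rank on some open set. In suitable local coordinates it is then independent of one coordinate. By Fubini's theorem, it cannot be injective outside a null set. ∎

To let the horizon grow, we need a version of Lemma 3 with explicit dependence on $k$. The first step is to show that the transform (2) cannot nearly erase a function with few sign changes.

**Lemma 4.** Let $\mu$ be piecewise continuous on $[-2,2]$ with at most $n$ sign changes. Let $p$ be a monic polynomial of degree at most $n$, with all zeros in $[-2,2]$, such that $p\mu$ has one sign. Then $r(z)=\int e^{\kappa zx}\mu(x)\,dx$ satisfies
$$\int|p\mu|\le C^{n+1}n!\,\|r\|_{(1)},\qquad\|r\|_{(9)}\le C^{n+1}\|r\|_{(1)}.$$

*Proof.* The Taylor coefficients of $r$ are $r_j=(\kappa^j/j!)\int x^j\mu$. By Cauchy's estimate,
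$$H:=\max_{j\le n}\Big|\int x^j\mu\Big|\le C^nn!\,\|r\|_{(1)}.$$
The absolute values of the coefficients of $p$ sum to at most $3^n$. Hence $\int|p\mu|=|\int p\mu|\le3^nH$, which is the first claim.

Let $z_1,\dots,z_{n'}$ be the zeros of $p$. Newton's interpolation formula gives
$$x^j=\sum_{i<n'}b_i\prod_{l\le i}(x-z_l)+b(x)p(x).$$
For $x\in[-2,2]$, the numbers $b_i$ and $b(x)$ are divided differences of $x^j$ on $[-2,2]$, so they are bounded by $3^j$. Thus $|\int x^j\mu|\le3^{j+n+1}H$. For $j>n$ it follows that
$$|r_j|\le C^j\frac{n!}{j!}\|r\|_{(1)}\le\frac{C^j}{(j-n)!}\|r\|_{(1)}.$$
For $j\le n$ use $|r_j|\le\|r\|_{(1)}$. Summing $9^j|r_j|$ proves the second claim. ∎

Let $k\ge3$ and $Z=[-1/4,1/4]^{k-2}$. For $\zeta=(\zeta_2,\dots,\zeta_{k-1})\in Z$, set $\zeta_0=\zeta_1=\zeta_k=\zeta_{k+1}=0$ and
$$(A\zeta)_t=\beta\zeta_t-\kappa(\zeta_{t-1}+\zeta_{t+1}),\qquad1\le t\le k.$$

**Lemma 5.** There is an $X$ with $1\le X\le Ck$ such that, for all $\xi^0\in[-1,1]^k$ and $\zeta,\zeta'\in Z$,
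$$\big\|\theta_{\xi^0+A\zeta}-\theta_{\xi^0+A\zeta'}\big\|_{L^2[0,2X]}\ge e^{-k^2\log k-Ck^2}|\zeta-\zeta'|_\infty.$$

*Proof.* *Step 1: Move the safe set.* We use a Cameron–Martin shift. Write $F_k$ for $\xi=\xi^0+A\zeta$ as a multiple integral, and replace each $x_t$ by $x_t+\zeta_t$. The definition of $A$ cancels all cross terms between $x$ and $\zeta$ in the exponent. So $F_k$ is a positive constant times $G_k$, where $G_0=F_0$ and
$$G_t(x)=\int_{K-\zeta_t}e^{\kappa xx'}W_t(x')G_{t-1}(x')\,dx',\qquad W_t(x)=e^{-\beta x^2/2+\xi^0_tx}.$$
Define $\tilde G_t$ from $\zeta'$ in the same way. On $[-2,2]$, both functions lie between $C^{-t-1}$ and $C^{t+1}$.

Put $\lambda=\tilde G_k(1)/G_k(1)$, $r_t=\tilde G_t-\lambda G_t$ and $\nu_t=\|r_t\|_{(1)}$. For $t\ge1$, the function $r_t$ is the transform of
$$\mu_t=W_t\big(\mathbf 1_{K-\zeta_t'}\tilde G_{t-1}-\lambda\mathbf 1_{K-\zeta_t}G_{t-1}\big).$$
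The intersection of the two intervals contains $[-3/4,3/4]$, and on it $\mu_t=W_tr_{t-1}$. On each of the two remaining end pieces, $\mu_t$ has one sign. The function $r_0=(1-\lambda)F_0$ is the transform of a function with no sign change. By (F1) and induction, $\mu_t$ and $r_t$ have at most $2t$ sign changes. Lemma 4 gives
$$\|r_t\|_{(9)}\le C^{t+1}\nu_t. \tag{11}$$

*Step 2: Go back one time step.* Let $p$ be the polynomial of Lemma 4 for $\mu_t$. Then
$$\int_{-1/2}^{1/2}|p\,r_{t-1}|\le C^t(2t)!\,\nu_t.$$
We have $|p|\ge1$ on $|z|=3$, and $|p|\le8^{2t}$ on $|z|=6$. With (11), this gives $\|pr_{t-1}\|_{(3)}\ge\nu_{t-1}$ and $\|pr_{t-1}\|_{(6)}\le C^t\nu_{t-1}$. Now (F2) yields
$$\nu_{t-1}\le C^t(2t)!\,\nu_t.$$
Multiplying these inequalities,
$$\max_{t\le k}\nu_t\le e^{k^2\log k+Ck^2}\nu_k. \tag{12}$$

*Step 3: Detect the displacement.* We have $|\int x\mu_t|=|r_t'(0)|/\kappa\le C\nu_t$. By (11), the intersection of the two intervals contributes at most $C^t\nu_{t-1}$ to this integral. The two end pieces lie on opposite sides of $0$ and carry opposite signs, so their contributions do not cancel. The piece that carries $\tilde G_{t-1}$ contributes at least $C^{-t}|\zeta_t-\zeta_t'|$ in absolute value. Hence $|\zeta_t-\zeta_t'|\le C^t(\nu_t+\nu_{t-1})$, and (12) gives
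$$\nu_k\ge e^{-k^2\log k-Ck^2}|\zeta-\zeta'|_\infty. \tag{13}$$

*Step 4: Pass to the switching curves.* The difference of the two statistics is
$$r(s)=f_{\xi^0+A\zeta'}(s)-f_{\xi^0+A\zeta}(s)=e^{\beta s-\beta s^2/2}\,r_k(1-s)/\tilde G_k(1).$$
It vanishes at $0$ and satisfies $\|r\|_{(2)}\ge e^{-Ck}\nu_k$. By (11), it also satisfies $\|r\|_{(8)}\le e^{Ck}\|r\|_{(2)}$. Apply Lemma 2 with $D=\lceil Ck\rceil$, which does not depend on $\xi^0,\zeta,\zeta'$. Then (10), (13) and the Cauchy–Schwarz inequality give the claim. ∎

### D. Fixed Horizon

For the upper bounds, we first show that discretizing the measurements has a second-order cost. The argument is a one-dimensional form of the quadratic gain in approximating convex bodies [20]. It needs no assumption on the shape of the optimal policy.

**Lemma 6.** For each $M$ there is a partition of $\mathbb R$ into at most $M$ intervals such that, for every $T$, observing only $q_t$ and the cell containing $y_t$ lowers the optimal safety probability by at most $CM^{-2}$. For large $M$, the cells that meet $[-\sqrt M/C,\sqrt M/C]$ have length at most $1$.

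*Proof.* Let $V=V_{t+1}(\cdot,q)$. After taking the weak-* closure of its α-functions, we may assume that the supremum defining $V$ is attained. Fix a probability density $p$ on $K$ and put $\sigma_y=\phi_w(y-\cdot)p$. For $y\in[j,j+1]$, the $L^1$ norms of $\sigma_y$ and of its first two derivatives in $y$ are at most $b_j=Ce^{-j^2/C}$.

On this interval, each function $\ell_\alpha(y)=\langle\alpha,\sigma_y\rangle+b_j(y-j)^2/2$ is convex. So is their supremum $\varphi$, whose slope increases by at most $3b_j$ in total.

Divide $[j,j+1]$ into cells of length $\delta_j$. In each cell choose an $\alpha$ that is optimal at the midpoint. The tangent to $\ell_\alpha$ there lies below $\ell_\alpha$ and supports $\varphi$. Thus $\varphi-\ell_\alpha$ is at most $\delta_j$ times the increase of $\varphi'$ over the cell. Summing over these cells $I$,
$$\int_j^{j+1}V(\sigma_y)\,dy-\sum_IV\Big(\int_I\sigma_y\,dy\Big)\le3b_j\delta_j^2.$$

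We may assume $M$ is large. Let $M'=M/C$. Use $\lceil M'/(1+j^2)\rceil$ cells for each $|j|\le\sqrt{M'}$, and one cell for each tail. This makes at most $M$ cells, and the total loss is at most $CM^{-2}$.

Let $e_t$ be the largest difference, over probability densities and modes, between $V_t$ and the value function for discretized measurements. By (1) and homogeneity, $e_t\le\bar p(e_{t+1}+CM^{-2})$. Since $e_T=0$ and $\bar p<1$, the lemma follows. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold and fix $T\ge5$. For $0<\varepsilon<1$,
$$C_T^{-1}\varepsilon^{-(T-3)/2}\le N_T(\varepsilon)\le C_T\,\varepsilon^{-(T-3)/2}.$$

*Proof.* By Lemma 3, the smooth map $\xi\mapsto\theta_\xi\in L^2[0,2]$ satisfies the hypothesis of (F4) on a small cube about $0\in\mathbb R^{T-3}$. Lemma 1, with $B=X=1$, shows that an $N$-state controller loses at least $C_T^{-1}N^{-2/(T-3)}$. This is the lower bound.

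For the upper bound, take $M=\lceil C\varepsilon^{-1/2}\rceil$ in Lemma 6 and implement an optimal policy for the discretized problem. Up to time $T-3$, record all cells and modes. This needs at most $(2M)^{T-3}$ states.

For any nonnegative $p$, the function $y\mapsto\int_K\Delta(x)\phi_w(y-x)p(x)\,dx$ changes sign at most once, from positive to negative. The same holds for its integrals over consecutive cells. So, for each value of $q_{T-1}$, the last decision is specified by one of $M+1$ thresholds. At time $T-2$ it is enough to store the current action and two thresholds, which needs $2(M+1)^2$ states. At time $T-1$ two states suffice. Since $T-3\ge2$, the bound follows. ∎

### E. Bounds Uniform in the Horizon

**Theorem 3.** Let Assumptions 1 and 2 hold. For $T\ge6$, the safety probability $p$ of every $N$-state controller satisfies
$$p_T^*-p\ge e^{-2T^2\log T-CT^2}\,N^{-2/(T-5)}. \tag{14}$$
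Moreover, as $\varepsilon\to0$, with $L=\log(1/\varepsilon)$,
$$\big(3^{-3/2}-o(1)\big)\frac{L^{3/2}}{\sqrt{\log L}}\le\log\sup_TN_T(\varepsilon)\le\big(4+o(1)\big)\frac{L^{3/2}}{\sqrt{\log L}}. \tag{15}$$

*Proof.* *Lower bounds.* Let $k=T-3$. Choose $\xi^0$ and $\zeta$ independently and uniformly from $[-1,1]^k$ and $Z$. The vector $\xi^0+A\zeta$ has density at most $1$ and lies in $[-B,B]^k$, where $B=1+(\beta+2\kappa)/4$. The integral in Lemma 1 is therefore at least the corresponding expectation. For each $\xi^0$, Lemma 5 and (F4) bound the expectation over $\zeta$ below by
$$e^{-2k^2\log k-Ck^2}N^{-2/(k-2)}.$$
Since $X\le Ck$, this proves (14).

If the loss is at most $\varepsilon$, then (14) gives
$$\log N\ge\tfrac12(T-5)\big(L-2T^2\log T-CT^2\big).$$
Choose $T=\lceil\sqrt{L/(3\log L)}\rceil$. The last bracket is $(2/3+o(1))L$, which proves the left side of (15).

*A finite set of statistics.* Use Lemma 6 with $M=\lceil\varepsilon^{-1/2}\rceil$. An observation is now a pair $(I,q)$. It updates $\sigma$ to a multiple of $\psi_IP_q\sigma$, where $\psi_I(x)=\int_I\phi_w(y-x)\,dy$.

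Call the observation *moderate* if $I\subset[-Y,Y]$. Choose $Y=C\sqrt L$ so that, from any temperature in $K$, the observation is moderate with probability at least $1-\varepsilon$. For a moderate cell, rescale $\psi_I$ to have maximum $1$ on $K$. Then $\psi_I\ge e^{-CY}$ on $K$. Let $\mathcal D$ be the set of probability densities on $K$ bounded by $e^{CY}$. With a suitable constant, $\mathcal D$ contains the normalized initial density and every normalized moderate update.

Fix $\delta>0$ and set $n=\lceil(2+\delta)\sqrt{L/\log L}\rceil$. Let $\Phi$ be a product of $n$ operators $\psi_IP_q$ with moderate cells. The kernel of $P_q$ is $e^{\kappa xx'}$ times a bounded function of $x$ and a bounded function of $x'$. Truncating the exponential series gives $s_{i+1}(\psi_IP_q)\le C^{i+1}/i!$ on $L^2(K)$. By (F3), for small $\varepsilon$,
$$s_n(\Phi)\le\prod_{i<n}\frac{C^{i+1}}{i!}\le e^{-\frac12n^2\log n+Cn^2}\le e^{-(1+\delta)L}.$$
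For $\sigma\in\mathcal D$ we also have $\|\Phi\sigma\|_1\ge e^{-CnY}=e^{-o(L)}$.

The normalized image of $\mathcal D$ under $\Phi$ thus lies within $\varepsilon$ of an $n$-dimensional subspace of $L^2(K)$, and inside a ball of radius $e^{o(L)}$. It therefore contains a $C\varepsilon$-net for the $L^1$ norm with $e^{(1+o(1))nL}$ points. Let $\mathcal N$ be the union of these nets over the at most $(2M)^n$ products, together with the normalized initial density. Then
$$\log|\mathcal N|\le(3/2+o(1))nL.$$

*The controller.* Divide time into blocks of length $n$. At the start of a block, the controller stores the mode and a density $\hat\sigma\in\mathcal N$. During the block it records the observations and follows the policy of the discretized problem that is optimal for $\hat\sigma$. At the end of the block, it replaces the normalized update of $\hat\sigma$ by a nearest point of $\mathcal N$. After an observation that is not moderate, it enters an absorbing state. The logarithm of its number of states is at most $(2+o(1))nL$.

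Let $E_t$ be its largest loss in the discretized problem from the start $t$ of a block, when the temperature has the stored density. Value functions and α-functionals are $1$-Lipschitz in $L^1$, so rounding costs at most $C\varepsilon$. The probability of an observation that is not moderate while the system is still safe is at most $\sum_{i\ge1}\bar p^{\,i}\varepsilon$. Hence
$$E_t\le\bar p\,E_{t+n}+C\varepsilon,$$
and $E_t\le C\varepsilon$ in the final block. It follows that $E_0\le C\varepsilon$ for every $T$. Lemma 6 adds at most $C\varepsilon$. Rescaling $\varepsilon$ by a constant and letting $\delta\to0$ proves the right side of (15). ∎

## IV. Example

The heated room in [4] has, in degrees Celsius,
$$a=0.9833,\qquad c=0.8,\qquad d=0.1002,\qquad K=[17.5,22].$$
In these units the one-step switching temperature is
$$x_*=\frac{19.75-d-c/2}{a}\approx19.58,$$
so Assumption 1 holds. The heater in [4] starts in the off mode and does not always obey its command, but the transition probabilities are not listed. Our results apply to every choice that satisfies Assumption 2, and to all positive noise variances.

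For the two horizons used in [4], Theorem 2 gives
$$N_5(\varepsilon)=\Theta(\varepsilon^{-1}),\qquad N_{20}(\varepsilon)=\Theta(\varepsilon^{-17/2}).$$
By Theorem 1, at either horizon every controller that retains only the mode and the Kalman estimate is strictly suboptimal. If the objective were the expected number of time steps spent in $K$, those two quantities would be a sufficient statistic. The additional memory is therefore caused by the multiplicative objective.

These statements concern small $\varepsilon$, and the constants in the lower bounds can be very small. They do not conflict with the useful estimates obtained from 40 belief points in [4]. They bound the number of α-functions needed to certify a safety probability through exact backups. A policy that also updates a real-valued statistic online is not a finite-state controller, although Theorem 1 still applies to it.

## V. Conclusion

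For a scalar Gaussian thermostat satisfying Assumptions 1 and 2, we have determined the order of the number of controller states at each horizon $T\ge5$. We have also determined the order of the number of memory bits in the worst case over horizons. In particular, no polynomial in $1/\varepsilon$ bounds the number of α-functions at all horizons, even for this one-dimensional plant, when error is measured against the optimum for real-valued measurements.

Three questions remain. The constants in (15) do not match, and we do not know whether the normalized quantity converges. The lower bounds use the possibility that the heater fails to start, so they do not cover a perfectly reliable actuator. Finally, the sign-change argument is one-dimensional, and sharp memory lower bounds for coupled rooms will need a replacement for it.
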